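# SHARP-ORDER COMPLEXITY OF A SPECTRAL RESIDUAL METHOD FOR INDEFINITE SYSTEMS WITH SYMMETRIC OR NEARLY SYMMETRIC JACOBIANS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case complexity of the spectral residual method on indefinite systems. The method uses the signed short Barzilai–Borwein stepsize, no line search, and the usual safeguards on the modulus of the stepsize. For a nonsingular symmetric matrix $A$ with condition number $\kappa$, and safeguards that enclose $1/\|A\|$, it reduces the residual by a factor $\varepsilon$ in $O(\kappa^2\log(2\kappa/\varepsilon))$ iterations from every starting point. The constant is independent of the dimension and logarithmic in the lower safeguard. A six-dimensional example shows that the order $\kappa^2\log(1/\varepsilon)$ is attained. The same linear rate holds for nonsymmetric $n\times n$ matrices with $\|(A-A^T)A^{-1}\|\le c/\log(2n)$, for a small absolute constant $c$, and locally for nonlinear systems whose Jacobian at the solution is such a matrix. We also give an adaptive nonmonotone version. It converges globally, in particular, when the Jacobian is symmetric and nonsingular on a bounded level set and the safeguards are wide enough.

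**Key words:** *nonlinear equations, spectral residual method, indefinite Jacobian, worst-case complexity, nonmonotone methods*

**Mathematics Subject Classification:** *65H10, 65F10, 65K05*

## 1 Introduction

This paper studies how fast the spectral residual method solves

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is continuously differentiable and its Jacobian $J$ may be indefinite. The method uses only values of $F$:

$$x_{k+1}=x_k-\alpha_kF(x_k). \tag{1.2}$$

With $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$, three candidates for $\alpha_{k+1}$ are

$$\frac{s_k^Ts_k}{s_k^Ty_k},\qquad \frac{s_k^Ty_k}{y_k^Ty_k},\qquad \operatorname{sgn}(s_k^Ty_k)\frac{\|s_k\|}{\|y_k\|}. \tag{1.3}$$

The first two are the long and short stepsizes of Barzilai and Borwein (BB) [1].

For symmetric positive definite linear systems the BB method is well understood. Raydan [18] proved convergence, and Dai and Liao [6] proved an R-linear rate. Li and Sun [16] obtained the factor $1-1/\kappa$, where $\kappa$ is the condition number. Yang and Yuan [21] recently found the sharp factor $(\kappa-1)/(\kappa+1)$. Less is known for other matrices. Dai, Liao and Li [7] analyzed unsymmetric systems in two variables. Dai, Al-Baali and Yang [5] extended BB-like stepsizes to general symmetric systems, but their convergence analysis concerns strictly convex quadratics in two variables.

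La Cruz and Raydan [13] and La Cruz, Martínez and Raydan [12] applied (1.2) to (1.1) with nonmonotone line searches. Cheng and Dai [3] brought in the adaptive line search of Dai and Zhang [8]. They tested the resulting method, ANSRM, on problems with and without positive definite Jacobians, and asked how one should choose among stepsizes such as (1.3). Meli et al. [17] studied this choice further.

The global convergence theorems in [3, 12] allow the iterates to end or accumulate where $F^TJF$ is zero or small although $F\neq0$. If the Jacobian at a solution is nonsingular and indefinite, such points lie arbitrarily close to that solution. These theorems then give neither convergence to the solution nor a rate.

We obtain both for the second stepsize in (1.3), provided that its sign is kept and its modulus is clipped to an interval $[\alpha_{min},\alpha_{max}]$. Suppose that this interval contains $1/\|A\|$, where $A$ is the matrix of the system or the Jacobian at the solution. Put $\ell=1+\log(1/(\alpha_{min}\|A\|))$. Our results are the following.

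1. For nonsingular symmetric $A$, a relative residual $\varepsilon$ is reached in $O(\ell\kappa^2\log(2\kappa/\varepsilon))$ iterations, from every starting point and in every dimension (Theorem 3.1). There are examples that need $\Omega(\kappa^2\log(1/\varepsilon))$ iterations (Theorem 4.1). Thus, for bounded $\ell$ and small $\varepsilon$, indefiniteness changes the worst-case order from $\kappa$ to exactly $\kappa^2$.
2. The linear rate persists for nonsymmetric, even defective, matrices with $\|(A-A^T)A^{-1}\|\le 1/(20+40\lceil\log_2n\rceil)$. This threshold does not depend on $\kappa$. The rate also holds locally for nonlinear systems with such a Jacobian at the solution (Theorems 3.1 and 3.2).
3. An adaptive nonmonotone version converges globally if $J^2$ is positive definite on a bounded level set and the local theorem applies at the zeros in that set (Theorem 3.3). This covers symmetric nonsingular Jacobians of any inertia. No alternative involving $F^TJF$ remains.

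The other two stepsizes in (1.3) can diverge on a symmetric $2\times2$ system (Example 4.2).

The main new tool is a potential function. It adds the time that the flow $\dot r=-Ar$ needs to damp the positive spectral part of the residual to the time that the reversed flow needs to damp the negative part. Several ingredients have precedents. Yang and Yuan [22] pair two spectral components in a Lyapunov function for the definite case. Lemma 3.5 plays the role of Dai's Property (A) [4]. Lemma 3.4 uses the logarithmic bound for triangular truncation, as in Kahan [11]. The comparison of nonlinear and linear iterations follows [6].

Section 2 describes the algorithms and Section 3 analyzes their convergence. Section 4 contains the lower bound and other examples, and Section 5 lists remaining questions.

## 2 Safeguarded Spectral Residual Method

Throughout, $\|\cdot\|$ is the Euclidean norm and $f(x)=\|F(x)\|^2$. Given $0<\alpha_{min}\le\alpha_{max}<\infty$, define

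$$\Pi(t)=\operatorname{sgn}(t)\min\{\alpha_{max},\max\{\alpha_{min},|t|\}\},\qquad \operatorname{sgn}(0)=1 .$$

**Algorithm 2.1** (Safeguarded spectral residual method).

**Step 1.** *(Initialize).* Choose $x_0$ and $\alpha_0$ with $\alpha_{min}\le|\alpha_0|\le\alpha_{max}$. Set $k:=0$.

**Step 2.** *(Take the step).* If $F(x_k)=0$, stop. Otherwise compute $x_{k+1}$ by (1.2).

**Step 3.** *(Update the stepsize).* Set $\rho_k=s_k^Ty_k/y_k^Ty_k$, with $\rho_k=0$ if $y_k=0$. Set $\alpha_{k+1}=\Pi(\rho_k)$ and $k:=k+1$, and go to Step 2.

Nonmonotonicity cannot be avoided. If $F(x)=Ax-b$ with $A$ nonsingular, and the residual $r\ne0$ satisfies $r^TAr=0$, then every nonzero step along $r$ increases $f$.

For global convergence we keep a reference point $z$ and count the iterations since it was last improved, as in [3, 8]. When the count becomes too large, we return to $z$, as in watchdog methods [2, 10], and take two residual steps of opposite signs. Their net displacement is a difference approximation to a multiple of $-JF$. Li and Fukushima [15] used this difference for symmetric equations, and Shugart and Altschuler [19] used steps of opposite signs for min-max problems.

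**Algorithm 2.2** (Adaptive nonmonotone version).

**Step 1.** *(Initialize).* Choose $x_0$, $\gamma\in(0,1)$ and an integer $M\ge1$. Set $x=z:=x_0$, $\alpha:=\alpha_{min}$ and $l:=0$.

**Step 2.** *(Take a spectral step).* If $F(x)=0$, stop. Otherwise update $(x,\alpha)$ by one iteration of Algorithm 2.1 and set $l:=l+1$.

**Step 3.** *(Possibly update the reference point).* If $f(x)\le f(z)/4$, set $z:=x$ and $l:=0$. If now $l<M$, go to Step 2.

**Step 4.** *(Return to the reference point).* For $t=1,\frac12,\frac14,\dots$, compute $v=z-tF(z)$ and $z_t=v+tF(v)$, until

$$f(z_t)\le(1-\gamma t^3)f(z). \tag{2.1}$$

Set $x=z:=z_t$, $\alpha:=\alpha_{min}$, $l:=0$ and $M:=2M$. Go to Step 2.

## 3 Convergence Analysis

For a nonsingular real $n\times n$ matrix $A$, write $L=\|A\|$, $\mu=1/\|A^{-1}\|$ and $\kappa=L/\mu$. We measure its asymmetry by

$$\delta=\|(A-A^T)A^{-1}\|,\qquad 
\omega=\begin{cases}\delta,&\text{if $A$ is normal};\\ (1+2\lceil\log_2n\rceil)\,\delta,&\text{otherwise.}\end{cases}$$

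The standing assumption is

$$\omega\le\frac1{20},\qquad \alpha_{min}\le\frac1L\le\alpha_{max}. \tag{3.1}$$

Its first part holds for every nonsingular symmetric matrix. As above, $\ell=1+\log(1/(\alpha_{min}L))$. The constants $C_i$ and $c_i$ are positive and absolute.

**Theorem 3.1.** *Let $F(x)=Ax-b$, let (3.1) hold, and let $|\alpha_0|\le2/\mu$. There is $\chi\ge1$, depending only on $A$ and $\alpha_{min}$, with the following properties. For every $x_0$ and $\varepsilon\in(0,1)$, Algorithm 2.1 gives $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$ for some*

$$k\le C_1\,\ell\kappa^2\log(2\chi\kappa/\varepsilon).$$

*Moreover, $\|F(x_k)\|\le K e^{-c_1k/(\ell\kappa^2)}\|F(x_0)\|$ for all $k$, where $K$ depends only on $\chi$, $\kappa$ and $\ell$. One may take $\chi=1$ if $A$ is normal, and $\chi=\|V\|\|V^{-1}\|$ if $V^{-1}AV$ is diagonal.*

The restriction on $\alpha_0$ is harmless, since $\alpha_1$ always satisfies it.

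**Theorem 3.2.** *Let $F$ be continuously differentiable near a zero $x^*$, and let $A=J(x^*)$ be nonsingular and satisfy (3.1). There are a neighborhood $U$ of $x^*$ and a constant $K$ with the following property. For every $x_0\in U$ and every permitted $\alpha_0$, Algorithm 2.1 stops at $x^*$ or converges to $x^*$, and*

$$\|F(x_{k+j})\|\le Ke^{-c_1j/(\ell\kappa^2)}\|F(x_k)\|\qquad(k,j\ge0). \tag{3.2}$$

**Theorem 3.3.** *Let $F$ be continuously differentiable on $R^n$, and let $\mathcal L=\{x:f(x)\le f(x_0)\}$ be bounded. Suppose that $v^TJ(x)^2v>0$ for all $x\in\mathcal L$ and $v\ne0$, and that $J(x^*)$ satisfies (3.1) at every zero $x^*\in\mathcal L$. Then Algorithm 2.2 stops at a zero of $F$ or converges R-linearly to one, and Step 4 is executed only finitely often.*

The condition on $J^2$ holds whenever $J$ is nonsingular with $\delta<1$, because $v^TJ^2v\ge(1-\delta)\|Jv\|^2$.

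We first show that $\sum\alpha_k^2$ stays bounded as long as the residual has not been reduced. We then show that the stepsizes cannot stay small. Assumption (3.1) is in force in all lemmas.

### 3.1 Spectral preliminaries

If $Av=\lambda v$ and $\|v\|=1$, then $2|\operatorname{Im}\lambda|=|v^*(A-A^T)v|\le\delta|\lambda|$. Hence every eigenvalue satisfies

$$|\operatorname{Im}\lambda|\le|\operatorname{Re}\lambda|/39,\qquad 0.99\mu\le|\operatorname{Re}\lambda|\le L. \tag{3.3}$$

Let $E_\lambda\subset C^n$ be the generalized eigenspaces of $A$, and write $v=\sum_\lambda v_\lambda$ with $v_\lambda\in E_\lambda$. By scaling a Jordan basis we obtain an inner product, with norm $|\cdot|$, in which the $E_\lambda$ are orthogonal and

$$|(A-\lambda I)v_\lambda|\le\frac{\alpha_{min}\mu^2}{200}|v_\lambda|,\qquad \|v\|\le|v|\le\chi\|v\|.$$

This defines $\chi$. If $V^{-1}AV$ is diagonal, we may take $|v|=\|V\|\|V^{-1}v\|$. If $A$ is normal, we may take $|v|=\|v\|$. Set

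$$\Gamma=10^5\chi\kappa^3 .$$

Let $\alpha_{min}\le|\alpha|\le2/\mu$ and $w=\alpha\operatorname{Re}\lambda$. The norm $m_\lambda$ of $I-\alpha A$ on $E_\lambda$ is at most $|1-\alpha\lambda|+w^2/100$. We claim that

$$m_\lambda\le4\kappa;\qquad m_\lambda\le e^{|w|}\ \text{ if } w<0;\qquad m_\lambda\le e^{-w-w^2/8}\ \text{ if } 0<w\le1.2. \tag{3.4}$$

The first bound follows from $m_\lambda\le1+|\alpha|(L+\alpha_{min}\mu^2/200)$. For $w\le1/2$, (3.3) gives $|1-\alpha\lambda|\le1-w+w^2/39^2$, which implies the second. For $w\ge1/2$ we use $|1-\alpha\lambda|\le|1-w|+w/39$. For $0<w\le1$ these two estimates give

$$m_\lambda\le1-w+w^2/5\le e^{-w}-w^2/8\le e^{-w-w^2/8}.$$

For $1\le w\le1.2$ they give $m_\lambda<0.25<e^{-1.38}\le e^{-w-w^2/8}$. This proves (3.4).

**Lemma 3.4.** *Let $W\neq\{0\}$ be a sum of some of the $E_\lambda$, with the Euclidean inner product, and let $T=A^{-1}|_W$. Let $\xi$ be the largest eigenvalue of $H=(T+T^*)/2$. Then $|\xi|\ge0.9/L$. If $\xi>0$, then $T$ has an eigenvalue $\beta$ with $\operatorname{Re}\beta\ge18\xi/19$.*

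*Proof.* Since $A^{-1}-A^{-T}=A^{-T}(A^T-A)A^{-1}$, we have $\|(A^{-1}-A^{-T})y\|\le\delta\|A^{-1}y\|$. Projecting onto $W$ shows that $S=(T-T^*)/2$ satisfies $\|Sy\|\le\frac\delta2\|Ty\|$. Therefore

$$\|Hy\|\ge(1-\delta/2)\|Ty\|\ge0.9\|y\|/L,\qquad \|Sy\|\le\delta\|Hy\|.$$

The first inequality gives $|\xi|\ge0.9/L$.

Now let $\xi>0$, and scale $T$ so that $\xi=1$. Put $Z_0=(2I-H)^{-1}$ and $Z=(2I-T)^{-1}$. Since $H\preceq I$, we have $\|Z_0\|=1$, $\|HZ_0\|\le1$ and $\|Z\|\le1$. Hence $\|Z-Z_0\|=\|ZSZ_0\|\le\delta$. It follows that $\|Z\|\ge1-\delta$ and $\|Z-Z^*\|\le2\delta$.

In a Schur basis, $Z$ is a diagonal matrix plus the strictly upper triangular part of $Z-Z^*$. The strictly upper triangular part of a matrix $X$ of order at most $n$ has norm at most $\lceil\log_2n\rceil\|X\|$. To see this, split the indices into two halves, bound the off-diagonal block by $\|X\|$, and apply induction to the two diagonal blocks. If $A$ is normal, so is $Z$, and the triangular part vanishes.

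In either case the spectral radius of $Z$ is at least $1-\omega\ge19/20$. So $|2-\beta|\le20/19$ for some eigenvalue $\beta$ of $T$, and $\operatorname{Re}\beta\ge18/19$. □

For real $v\ne0$ define

$$R(v)=\frac{v^TAv}{\|Av\|^2}.$$

For a linear system, $\rho_k=R(F(x_k))$. Put $\bar\alpha=|\alpha|$ if $|\alpha|>1/L$, and $\bar\alpha=0$ otherwise. We call $\alpha$ *admissible for $v$* if

$$\alpha_{min}\le|\alpha|\le2/\mu\qquad\text{and}\qquad \operatorname{sgn}(\alpha)R(v)\ge\bar\alpha-\frac1{100L}.$$

Since $|R(v)|\le1/\mu$ and $\alpha_{min}\le1/L$, the stepsize $\Pi(\rho)$ is admissible for $v$ whenever $|\rho-R(v)|\le\alpha_{min}/1000$.

Let $v^\alpha$ be the sum of those $v_\lambda$ for which $0<\alpha\operatorname{Re}\lambda\le1.1$.

**Lemma 3.5.** *If $\alpha$ is admissible for $v$, then $|v|\le\Gamma|v^\alpha|$.*

*Proof.* Replacing $(A,\alpha)$ by $(-A,-\alpha)$ if necessary, assume that $\alpha>0$. Let $W$ be the sum of the $E_\lambda$ that do not occur in $v^\alpha$. Write $y=Av=y_1+y_2$, where $y_1=Av^\alpha$ and $y_2\in W$. The Hermitian form

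$$\Psi(u)=\operatorname{Re}(u^*A^{-1}u)-\Big(\bar\alpha-\frac1{100L}\Big)\|u\|^2$$

has norm at most $3/\mu$, and admissibility gives $\Psi(y)\ge0$.

We claim that $\Psi(y_2)\le-0.03\|y_2\|^2/L$. We may assume $W\neq\{0\}$ and apply Lemma 3.4.

If $\alpha\le1/L$, every eigenvalue of $T$ has negative real part, so $\xi\le-0.9/L$.

If $\alpha>1/L$, every eigenvalue of $T$ has real part less than $\alpha/1.1$, because $\operatorname{Re}(1/\lambda)\le1/\operatorname{Re}\lambda$ when $\operatorname{Re}\lambda>0$. So $\xi\le\frac{19}{18}\cdot\frac{\alpha}{1.1}\le0.96\alpha$.

The claim follows in both cases. Comparing $\Psi(y)$ with $\Psi(y_2)$ now gives

$$0.03\|y_2\|^2\le3\kappa\|y_1\|(\|y_1\|+2\|y_2\|).$$

Hence $\|y_2\|\le300\kappa\|y_1\|$. It follows that $\|v\|\le301\kappa^2\|v^\alpha\|$, and so $|v|\le301\chi\kappa^2|v^\alpha|$. □

### 3.2 The potential function

**Lemma 3.6.** *Let $r_{k+1}=(I-\alpha_kA)r_k$ for $0\le k<m$. Suppose that $\alpha_{min}\le|\alpha_0|\le2/\mu$, and that $\alpha_k$ is admissible for $r_{k-1}$ for $1\le k<m$. If $\theta\in(0,1)$ and $|r_k|\ge\theta|r_0|>0$ for $0\le k\le m$, then*

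$$\sum_{k=1}^{m-1}\alpha_k^2\le\frac{1100}{\mu^2}\log\frac\Gamma\theta .$$

*Proof.* Define

$$\Phi^\pm(v,p)^2=\sum_{\pm\operatorname{Re}\lambda>0}e^{-2p|\operatorname{Re}\lambda|}\,|v_\lambda|^2,\qquad h=\theta\,\Gamma^{-31}|r_0|.$$

Set

$$p_0^\pm=p_1^\pm=p_0:=\frac{\log(4\kappa|r_0|/h)}{0.99\mu}.$$

For $k\ge1$ and $\alpha_k>0$, set

$$p^+_{k+1}=p^+_k-\alpha_k-\frac{\mu\alpha_k^2}{16},\qquad p^-_{k+1}=p^-_k+\alpha_k. \tag{3.5}$$

For $\alpha_k<0$, use (3.5) with $|\alpha_k|$ in place of $\alpha_k$ and the superscripts exchanged. We prove by induction that

$$\Phi^\pm(r_k,p_k^\pm)\le h\quad(0\le k\le m),\qquad p_k^\pm\ge0.99\,p_{k-1}^\pm>0\quad(1\le k\le m). \tag{3.6}$$

By (3.3) and (3.4), this holds for $k=0,1$. Assume that it holds up to $k$, where $1\le k<m$. By symmetry we may suppose that $\alpha=\alpha_k>0$.

On the negative side, (3.4) gives $\Phi^-(r_{k+1},p^-_{k+1})\le\Phi^-(r_k,p^-_k)\le h$. Also $p_{k+1}^-\ge p_k^-$.

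On the positive side, put $X=p^+_{k-1}/\alpha$. Lemma 3.5 and (3.6) yield

$$\Gamma^{31}h\le|r_{k-1}|\le\Gamma|r_{k-1}^\alpha|\le\Gamma e^{1.1X}h. \tag{3.7}$$

Thus $X\ge27\log\Gamma>300$. The decrement of $p_k^+$ in (3.5) is at most $9\alpha/8$, whereas $p_k^+\ge0.99X\alpha$. Therefore

$$p^+_{k+1}\ge0.99\,p_k^+\ge0.98X\alpha. \tag{3.8}$$

It remains to bound $\Phi^+(r_{k+1},p_{k+1}^+)$. We split the positive spectrum according to $a=\operatorname{Re}\lambda$.

Suppose first that $0<\alpha a\le1.2$. By (3.4) and (3.5), the weighted norm of this component is multiplied by at most

$$\exp\Big(\frac{\mu\alpha^2a}{16}-\frac{\alpha^2a^2}{8}\Big)\le\exp\Big(-\frac{\alpha^2\mu^2}{17}\Big).$$

If there are no other positive components, the induction step is complete. Otherwise $\alpha>1/L$, and the components just considered contribute at most

$$e^{-2/(17\kappa^2)}h^2\le\Big(1-\frac1{10\kappa^2}\Big)h^2$$

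to $\Phi^+(r_{k+1},p_{k+1}^+)^2$.

Now consider the components with $\alpha a>1.2$. By (3.8), their weights $e^{-p^+_{k+1}a}$ are at most $e^{-1.176X}$. By (3.4) and (3.7), their total weighted norm is therefore at most

$$e^{-1.176X}(4\kappa)^2|r_{k-1}|\le16\kappa^2\Gamma e^{-0.076X}h\le\frac{16\kappa^2}{\Gamma}h\le\frac h{10\kappa}.$$

The two squared contributions add up to less than $h^2$. This proves (3.6).

The terms linear in $\alpha_k$ cancel in $p_k^++p_k^-$. Hence

$$0<p_m^++p_m^-=2p_0-\frac\mu{16}\sum_{k=1}^{m-1}\alpha_k^2 .$$

Since $p_0\le32\log(\Gamma/\theta)/(0.99\mu)$, the lemma follows. □

### 3.3 Small stepsizes cannot persist

Lemma 3.6 alone would give a bound proportional to $\alpha_{min}^{-2}$. The delay in the BB stepsize reduces this dependence to a logarithm. Near the cone $r^TAr=0$, the quotients approximately satisfy $\rho_{k+1}=\rho_k-2\rho_{k-1}$, and the characteristic roots have modulus $\sqrt2$. The same recurrence governs logarithms of component ratios in the two-dimensional analysis of [1]. Here it makes the cone repelling.

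**Proposition 3.7.** *Let $\alpha_{min}\le|\alpha_0|\le2/\mu$. For $0\le k<m$, let*

$$r_{k+1}=(I-\alpha_kA)r_k,\qquad\alpha_{k+1}=\Pi(\rho_k),\qquad|\rho_k-R(r_k)|\le\alpha_{min}/1000 .$$

*If $\varepsilon\in(0,1)$ and $\|r_k\|\ge\varepsilon\|r_0\|>0$ for $0\le k\le m$, then $m\le C_0\,\ell\kappa^2\log(\Gamma/\varepsilon)$.*

*Proof.* Call $\alpha_k$ *small* if $|\alpha_k|<10^{-3}/L$. Lemma 3.6 applies with $\theta=\varepsilon/\chi$. It shows that at most $C_2\kappa^2\log(\Gamma/\varepsilon)$ of $\alpha_1,\dots,\alpha_{m-1}$ are not small. So it suffices to prove that every run of consecutive small stepsizes has length at most $6\ell$.

For $v'=(I-\alpha A)v$ we have

$$v'^TAv'=v^TAv-\alpha\big(\|Av\|^2+v^TA^2v\big)+\alpha^2(Av)^TA(Av).$$

Also $\big|v^TA^2v-\|Av\|^2\big|\le\delta\|Av\|^2$. If $\alpha$ is small, it follows that

$$R(v')=\frac{R(v)-2\alpha+\zeta\alpha}{1+\zeta'},\qquad|\zeta|\le0.051,\quad|\zeta'|\le0.0021 .$$

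Hence $|R(v')-R(v)+2\alpha|\le0.056(|\alpha|+|R(v)|)$. Since $|\alpha_k|\ge\alpha_{min}$, we obtain, for small $\alpha_k$ and $k+1<m$,

$$|\rho_{k+1}-(\rho_k-2\alpha_k)|\le0.06\,(|\alpha_k|+|\rho_k|). \tag{3.9}$$

Consider the norm $Q(\alpha,\rho)=(2\alpha^2-\alpha\rho+\rho^2)^{1/2}$ on $R^2$. It satisfies

$$Q^2\ge\tfrac74\alpha^2,\qquad Q^2\ge\tfrac78\rho^2,\qquad Q(\rho,\rho-2\alpha)=\sqrt2\,Q(\alpha,\rho).$$

In particular $|\alpha|+|\rho|\le2Q$. Thus (3.9) gives

$$Q(\rho_k,\rho_{k+1})\ge(\sqrt2-0.12)\,Q(\alpha_k,\rho_k). \tag{3.10}$$

We next account for the safeguard. Suppose that $\alpha_{k+1}$ is also small. The upper safeguard is then inactive, so after a change of signs we may assume that $\alpha_{k+1}\ge\rho_k\ge0$. We have

$$Q(\alpha_{k+1},\rho_{k+1})^2-Q(\rho_k,\rho_{k+1})^2=(\alpha_{k+1}-\rho_k)(2\alpha_{k+1}+2\rho_k-\rho_{k+1}).$$

If this is negative, then $\rho_{k+1}>4\rho_k$, and therefore $Q(\rho_k,\rho_{k+1})^2\le\rho_{k+1}^2$. In all cases,

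$$Q(\alpha_{k+1},\rho_{k+1})^2\ge\tfrac78\,Q(\rho_k,\rho_{k+1})^2 .$$

Together with (3.10), this yields $Q(\alpha_{k+1},\rho_{k+1})\ge1.2\,Q(\alpha_k,\rho_k)$.

Now let $\alpha_j,\dots,\alpha_{j+i}$ be small, with $i\ge1$. Then $|\rho_{j+i-1}|\le|\alpha_{j+i}|<10^{-3}/L$, so

$$1.2^{\,i-1}\alpha_{min}\le Q(\alpha_{j+i-1},\rho_{j+i-1})\le2\cdot10^{-3}/L .$$

This gives $i+1\le6\ell$. □

### 3.4 Proofs of the theorems

*Proof of Theorem 3.1.* The iteration bound is Proposition 3.7 with $r_k=F(x_k)$ and $\rho_k=R(r_k)$.

For the rate, put

$$N=\lfloor C_0\ell\kappa^2\log(2\Gamma^2)\rfloor+1.$$

Starting from any iterate, the residual is reduced by the factor $\Gamma$ within $N$ iterations. Each iteration multiplies its norm by at most $4\kappa$. Hence

$$\|F(x_k)\|\le(4\kappa)^N\,\Gamma^{1-k/N}\|F(x_0)\|. \tag{3.11}$$

Since $N\le C_3\ell\kappa^2\log\Gamma$, the rate follows with $c_1=1/C_3$. □

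*Proof of Theorem 3.2.* Keep $N$ as above and write $F_k=F(x_k)$. Choose a ball $B$ centered at $x^*$ on which $\|J(x)-A\|\le\eta$, where $\eta\le\mu/2$ will be fixed below. On $B$ we have $\|x-x^*\|\le2\|F(x)\|/\mu$.

While the iterates lie in $B$, the mean value formula gives matrices $G_k$ such that

$$\|G_k-A\|\le\eta,\qquad F_{k+1}=(I-\alpha_kG_k)F_k,\qquad\rho_k=\frac{F_k^TG_kF_k}{\|G_kF_k\|^2}.$$

In particular $|\alpha_{k+1}|\le2/\mu$.

Assume first that $|\alpha_0|\le2/\mu$. Then $\|F_{k+1}\|\le4\kappa\|F_k\|$ and $\|x_{k+1}-x^*\|\le4\|F_k\|/\mu$. So $x_1,\dots,x_N$ stay in $B$ if $x_0\in B$ and $\|F_0\|$ is small enough. We may assume that none of these points is a zero.

Define $r_0=F_0$ and $r_{k+1}=(I-\alpha_kA)r_k$, using the stepsizes of the nonlinear iteration. Induction gives

$$\|F_k-r_k\|\le k(4\kappa)^k\,\frac{2\eta}\mu\,\|F_0\|\qquad(k\le N). \tag{3.12}$$

Suppose that $\|r_k\|\ge\|r_0\|/(2\Gamma)$ for all $k\le N$. The map $(G,v)\mapsto v^TGv/\|Gv\|^2$ is invariant under scaling of $v$. It is uniformly continuous when $\|G-A\|\le\mu/2$ and $v$ lies in a compact annulus. By (3.12), a sufficiently small $\eta$, independent of $x_0$ and $\alpha_0$, therefore ensures that $|\rho_k-R(r_k)|\le\alpha_{min}/1000$ for $k<N$. This contradicts Proposition 3.7.

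Hence $\|r_k\|<\|r_0\|/(2\Gamma)$ for some $k\le N$. If $\eta$ is small enough, (3.12) then gives $\|F_k\|\le\|F_0\|/\Gamma$. The argument can be repeated from $x_k$, and so (3.11) holds.

For general $|\alpha_0|\le\alpha_{max}$, shrink the neighborhood and apply this result from $x_1$. This only changes $K$, and proves (3.2) for $k=0$ on some neighborhood $U'$. Finally, choose $U$ so small that all iterates from $U$ lie in $U'$. The estimate then applies from every $x_k$. □

*Proof of Theorem 3.3.* Uniformly for $z\in\mathcal L$, we have $z_t=z-t^2J(z)F(z)+o(t^2)$. Hence

$$f(z_t)=f(z)-2t^2F(z)^TJ(z)^2F(z)+o(t^2).$$

By compactness, $F^TJ^2F\ge cf$ on $\mathcal L$ for some $c>0$. So (2.1) holds for all small $t$ when $f(z)>0$. Moreover, the accepted $t$ is bounded away from zero as long as $f(z)$ is.

Suppose that the algorithm does not stop. Then $z$ is updated infinitely often and $f(z)$ decreases. If its limit were positive, every update would reduce it by a fixed factor, which is impossible. Thus $f(z)\to0$. The zeros in $\mathcal L$ are isolated, because $J$ is nonsingular there, so they are finite in number. The distance from $z$ to this finite set tends to zero.

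Assume that Step 4 is executed infinitely often. Eventually it produces a point in one of the neighborhoods $U$ of Theorem 3.2, with $M$ so large that the factor in (3.2) is at most $1/2$ for $j=M$. From then on the test in Step 3 succeeds at least once in every $M$ iterations. So Step 4 is never reached again, a contradiction.

Hence the algorithm eventually coincides with Algorithm 2.1, and the later reference points are among its iterates. One of them lies in a neighborhood $U$, and Theorem 3.2 completes the proof. □

**Remark 3.8.** Theorem 3.2 also applies to ANSRM [3] when its first trial stepsize is replaced by $\Pi(\rho_k)$. Number the iterates from $x_1$ and take the tolerances $\eta_k=\|F(x_1)\|/(1+k)^2$ used in [3]. Its line search accepts the first trial point whenever $f(x_{k+1})+\gamma f(x_k)\le\eta_k$. By (3.2), the left side is at most a constant times $\|F(x_1)\|^2$ times a geometrically decreasing factor. So if $x_1$ is close enough to $x^*$, every first trial point is accepted and (3.2) holds.

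## 4 Worst-Case Examples

We now show that the factor $\kappa^2$ cannot be improved. The safeguards play no part in the example.

**Theorem 4.1.** *For every $L>0$ and every sufficiently large $\kappa$, there are a symmetric $6\times6$ matrix $A$ with norm $L$ and condition number $\kappa$, a point $x_0\neq0$, and $\alpha_0\in[1/L,1/\mu]$ with the following property. For $F(x)=Ax$, $\alpha_{min}\le1/L$ and $\alpha_{max}\ge1/\mu$, Algorithm 2.1 satisfies*

$$\|F(x_k)\|\ge c_2\,e^{-C_4k/\kappa^2}\|F(x_0)\|\qquad\text{for all }k.$$

*Proof.* By scaling, it suffices to construct an example for each large $\kappa$ with some value of $L$. We prescribe periodic stepsizes and find a system that generates them.

Let $\tau,\mu>0$ be small parameters. Let $b$ be near $1$ and $\Delta$ near $1/\sqrt2$. Put

$$\alpha_0=1,\quad\alpha_1=b,\quad\alpha_2=\tau(1-\Delta\tau^2),\quad\alpha_3=\tau,\qquad\alpha_{k+4}=-\alpha_k .$$

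Define

$$P_k(\lambda)=\prod_{j<k}(1-\alpha_j\lambda),\qquad P=P_4,\qquad q=P(\mu)P(-\mu)=\prod_{j=0}^3(1-\alpha_j^2\mu^2).$$

For $\lambda=(1+u\tau^2)/\tau$ we have

$$1-\alpha_2\lambda=\tau^2(\Delta-u+\Delta u\tau^2),\qquad1-\alpha_3\lambda=-u\tau^2. \tag{4.1}$$

Consequently,

$$P(\lambda)=\tau^2\big(bu(u-\Delta)+O(\tau)\big),\qquad P(-\lambda)=\tau^{-2}\big(4b+O(\tau)\big).$$

At $\tau=\mu=0$, the equation $P(\lambda)P(-\lambda)=q$ becomes

$$4b^2u(u-\Delta)=1. \tag{4.2}$$

It has simple roots $u_1<0$ and $u_2>\Delta$. These continue analytically in $(\tau,\mu,b,\Delta)$ and give two numbers $\lambda_1<\lambda_2$. Let $A$ be diagonal with eigenvalues $\pm\mu,\pm\lambda_1,\pm\lambda_2$. The polynomial $P$ is positive at all six.

Let $r_k=P_k(A)r_0$, and let $Y_k(\lambda)$ be the squared component of $Ar_k$ at the eigenvalue $\lambda$. With weights $w_1,w_2>0$ to be determined, choose $r_0$ so that

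$$Y_0(\pm\mu)=\tfrac12P(\mp\mu),\qquad Y_0(\lambda_i)=w_i,\qquad Y_0(-\lambda_i)=w_i\frac{P(\lambda_i)}{P(-\lambda_i)} .$$

Then $Y_4(\lambda)=qY_0(-\lambda)$ at all six eigenvalues. Since $\alpha_{k+4}=-\alpha_k$, it follows that

$$Y_{k+4}(\lambda)=qY_k(-\lambda),\qquad R(r_{k+4})=-R(r_k),\qquad\|r_{k+4}\|^2=q\|r_k\|^2. \tag{4.3}$$

Thus $R(r_k)=\alpha_{k+1}$ holds for all $k$ as soon as

$$S_k:=\sum_\lambda Y_0(\lambda)P_k(\lambda)^2\Big(\frac1\lambda-\alpha_{k+1}\Big)=0,\qquad k=0,1,2,3. \tag{4.4}$$

The pair $\pm\mu$ contributes a polynomial in $\mu$ to $S_k$. Its value at $\mu=0$ is

$$\sum_{j=0}^3\alpha_j-2\sum_{j<k}\alpha_j-\alpha_{k+1}.$$

At $\tau=0$ these four values are $1$, $b-1$, $-(1+b)$ and $-b$.

By (4.1) and (4.2), the other eigenvalues contribute the following terms at $\mu=0$.

| | $S_0$ | $S_1$ | $S_2$ | $S_3$ |
|---|---|---|---|---|
| $\lambda_i$ | $-bw_i+O(\tau)$ | $O(\tau)$ | $-b^2w_iu_i/\tau+O(1)$ | $b^2w_i(u_i-\Delta)^2+O(\tau)$ |
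| $-\lambda_i$ | $O(\tau^4)$ | $O(\tau^3)$ | $O(\tau)$ | $w_i/4+O(\tau)$ |

All terms are rational in $\tau$ and $u_i$, and the same orders in $\tau$ hold for small $\mu$. So $S_0$, $S_1$, $\tau S_2$ and $S_3$ extend analytically to $\tau=\mu=0$. There the system (4.4) reads

$$b(w_1+w_2)=1,\qquad b=1,\qquad w_1u_1+w_2u_2=0,\qquad\sum_{i=1}^2w_i\Big(b^2(u_i-\Delta)^2+\frac14\Big)=b .$$

The second equation determines $b$. The first and third then give

$$w_1=\frac{u_2}{u_2-u_1}>0,\qquad w_2=\frac{-u_1}{u_2-u_1}>0 .$$

By (4.2), $(u_i-\Delta)^2=\frac14-\Delta u_i+\Delta^2$. The last equation therefore reduces to $\Delta^2=\frac12$.

Each of these eliminations has a nonsingular derivative. The implicit function theorem gives a solution $(b,w_1,w_2,\Delta)$ of (4.4), with positive weights, that depends continuously on all small $(\tau,\mu)$.

Fix a small $\tau$ and let $\mu\to0$. Then $L=\lambda_2$ has a finite positive limit, so $\kappa=L/\mu$ takes all large values. By (4.1) and $u_2>\Delta$, we have $1/L<|\alpha_k|\le2\le1/\mu$ for all $k$. Hence the safeguards are inactive, and $r_k$ is the residual sequence of Algorithm 2.1 started at $x_0=A^{-1}r_0$.

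Finally, $q\ge1-3\mu^2=1-3L^2/\kappa^2$. For $k$ divisible by four, the claim follows from (4.3). For other $k$, compare with the next multiple of four, using $\|r_{k+1}\|\le(1+2L)\|r_k\|$. □

**Example 4.2** (The other two stepsizes). Let $A=\operatorname{diag}(11,-1)$ and $\alpha_0=1/5$. A step of length $1/5$ multiplies the two residual components by $-6/5$ and $6/5$. If $r_0=(1,1)^T$, the first formula in (1.3) returns $1/5$ at every iteration. If $r_0=(1,2)^T$, the third formula does so. In both cases $\|r_k\|=(6/5)^k\|r_0\|$. These starting points are special, but they show that Theorems 3.1 and 3.2 fail for both stepsizes.

**Example 4.3** (Some restriction on asymmetry is necessary). Let

$$A=\operatorname{diag}(D,-D),\qquad D=\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$

This matrix is normal, with $\kappa=1$, $\delta=\sqrt2$ and $v^TA^2v=0$ for all $v$. A step of length $\alpha$ multiplies the squared norms of the two residual blocks by $1-2\alpha+2\alpha^2$ and $1+2\alpha+2\alpha^2$. The product of these factors is $1+4\alpha^4\ge1$. If both blocks are nonzero initially, no sequence of real stepsizes in (1.2) gives convergence.

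## 5 Conclusions and Discussion

With safeguards that enclose $1/\|A\|$, the short BB stepsize gives a linearly convergent residual method for nonsingular symmetric and nearly symmetric systems of any inertia. For symmetric matrices its worst-case dependence on the condition number is quadratic. Among the three stepsizes in (1.3), it is the only one that converges on all nonsingular symmetric systems from all starting points.

On symmetric linear problems the method does not compete with MINRES, whose worst-case order is $\kappa$. Its order is that of MINRES restarted every two steps, which Vecharynski and Knyazev [20] identify as the analogue of steepest descent for indefinite systems. Its interest is that it needs one value of $F$ per iteration and applies unchanged to nonlinear systems.

The absolute constants in our proofs are large, and we report no numerical experiments. We do not know whether the factor $\ell$ is necessary, or whether the logarithm of the dimension can be removed from (3.1). Even for normal matrices, a gap remains between the sufficient bound $\delta\le1/20$ and the obstruction at $\delta=\sqrt2$. Theorem 4.1 concerns specially chosen starting points. Asymptotic studies of the definite case [9, 14] show how delicate typical behavior can be, and the typical rate on indefinite systems remains open.

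## References

[1] J. Barzilai and J.M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.* 8 (1988) 141–148.

[2] R.M. Chamberlain, M.J.D. Powell, C. Lemaréchal and H.C. Pedersen, The watchdog technique for forcing convergence in algorithms for constrained optimization, *Math. Programming Stud.* 16 (1982) 1–17.

[3] M. Cheng and Y.H. Dai, Adaptive nonmonotone spectral residual method for large-scale nonlinear systems, *Pac. J. Optim.* 8 (2012) 15–25.

[4] Y.H. Dai, Alternate step gradient method, *Optimization* 52 (2003) 395–415.

[5] Y.H. Dai, M. Al-Baali and X. Yang, A positive Barzilai–Borwein-like stepsize and an extension for symmetric linear systems, in *Numerical Analysis and Optimization*, Springer, 2015, pp. 59–75.

[6] Y.H. Dai and L.Z. Liao, R-linear convergence of the Barzilai and Borwein gradient method, *IMA J. Numer. Anal.* 22 (2002) 1–10.

[7] Y.H. Dai, L.Z. Liao and D. Li, An analysis of the Barzilai and Borwein gradient method for unsymmetric linear equations, in *Optimization and Control with Applications*, Springer, 2005.

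[8] Y.H. Dai and H.C. Zhang, Adaptive two-point stepsize gradient algorithm, *Numer. Algorithms* 27 (2001) 377–385.

[9] Y.H. Dai and R. Fletcher, On the asymptotic behaviour of some new gradient methods, *Math. Program.* 103 (2005) 541–559.

[10] L. Grippo and M. Sciandrone, Nonmonotone globalization techniques for the Barzilai–Borwein gradient method, *Comput. Optim. Appl.* 23 (2002) 143–169.

[11] W. Kahan, Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$, *Proc. Amer. Math. Soc.* 39 (1973) 235–241.

[12] W. La Cruz, J.M. Martínez and M. Raydan, Spectral residual method without gradient information for solving large-scale nonlinear systems of equations, *Math. Comp.* 75 (2006) 1429–1448.

[13] W. La Cruz and M. Raydan, Nonmonotone spectral methods for large-scale nonlinear systems, *Optim. Methods Softw.* 18 (2003) 583–599.

[14] D. Li, X. Jiang and M. Hong, Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, arXiv:2607.21579, 2026.

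[15] D.H. Li and M. Fukushima, A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations, *SIAM J. Numer. Anal.* 37 (1999) 152–172.

[16] D. Li and R. Sun, On a faster R-linear convergence rate of the Barzilai–Borwein method, arXiv:2101.00205, 2021.

[17] E. Meli, B. Morini, M. Porcelli and C. Sgattoni, Solving nonlinear systems of equations via spectral residual methods: stepsize selection and applications, arXiv:2005.05851, 2020.

[18] M. Raydan, On the Barzilai and Borwein choice of steplength for the gradient method, *IMA J. Numer. Anal.* 13 (1993) 321–326.

[19] H. Shugart and J.M. Altschuler, Negative stepsizes make gradient-descent-ascent converge, preprint, 2025.

[20] E. Vecharynski and A. Knyazev, Preconditioned steepest descent-like methods for symmetric indefinite systems, *Linear Algebra Appl.* 511 (2016) 274–295.

[21] S. Yang and Y.X. Yuan, The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces, arXiv:2608.07839, 2026.

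[22] S. Yang and Y.X. Yuan, Lyapunov functions and R-linear convergence for quadratic Barzilai–Borwein dynamics, arXiv:2609.12084, 2026.
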